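# Gradient Descent Freezes at a ReLU Saddle: The Sharp Polynomial Cost of Reusing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work on feature learning suggests that reusing the training set makes gradient methods more sample-efficient. We show that with the ReLU activation it can instead cost a polynomial factor, and we determine the exponent. We train a ReLU neuron from random initialization on Gaussian two-index targets with one "easy" and one "hard" direction, such as two ReLU neurons at a wide angle plus a constant. One-pass mini-batch SGD leaves the saddle between the two learning stages with $d\log^3d$ samples. Full-batch gradient descent, with the same loss, step size and initialization, has a sharp threshold at $n=d^{1+\beta_*}$, where $\beta_*$ is an explicit function of the stable and unstable rates at the saddle. Above the threshold it escapes in $O(\log d)$ steps. Below it, the activation pattern nearly stops changing, and the hard direction stays unlearned for polynomially many steps. Every exponent in $(1,3/2)$ occurs.

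## 1 Introduction

In Gaussian multi-index models, gradient-based training learns in stages [1]. It aligns with the easy directions, slows down near a saddle, and later leaves along a hard direction. Li, Li, Wu and Wang [13] recently made this picture rigorous for two ReLU neurons. They show that population gradient flow approaches a saddle on the bisector of the teachers, and they obtain a logarithmic escape time from the Hessian there.

How many samples does such an escape need? For hard directions of leap 2, one-pass SGD typically needs $d\,\mathrm{polylog}\,d$ [1, 4]. The recent evidence is that reusing data does at least as well [8, 10, 11, 14]. For ReLU, however, there is a reason for doubt. The empirical squared loss of a ReLU neuron is convex on each activation region, so gradient descent feels negative curvature only while samples cross the kink. The easy direction brings the neuron to rest, and the crossings may end before the hard direction has been found.

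### 1.1 Our contributions

We show that this happens, and we find the sample size at which it stops happening. The results cover a class of two-index targets that includes

$$y=b+\mathrm{ReLU}(\langle v_1,x\rangle)+\mathrm{ReLU}(\langle v_2,x\rangle),\qquad x\sim\mathcal N(0,I_d).\tag{1}$$

Here $b>0$ is any constant and $v_1,v_2$ are unit vectors at angle $\alpha\in(\alpha_\star,\pi)$. The angle $\alpha_\star\approx127.5^\circ$ solves $\tan(\alpha/2)=\pi-\alpha/2$. It was identified in [13] as the angle beyond which the bisector is unstable for a single neuron.

- **A sharp threshold.** Theorem 4.1 shows that full-batch gradient descent (GD) passes from failure to success at $n=d^{1+\beta_*}$. For (1), the exponent takes every value in $(1,3/2)$ as $\alpha$ varies. As the step size tends to zero,
$$\beta_*\longrightarrow\tfrac12\bigl(\pi-\tfrac\alpha2\bigr)\cot\tfrac\alpha2 .$$
All these targets have leap 2, so the leap does not determine the sample complexity of full-batch GD.

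- **A polynomial separation from one-pass SGD.** Splitting the same data into $O(\log d)$ batches and using each once succeeds as soon as $n\ge d\log^3d$ (Proposition 3.2). The gap can be $d^{1/2-\epsilon}$ for any $\epsilon>0$. To our knowledge, no polynomial gap in this direction was known for Gaussian multi-index models.

The student is one neuron under the squared loss, or a network of any width under the correlation loss with weight decay. Labels are bounded away from zero, and the step size is constant. Failure is proved for a small polynomial number of steps, whereas success takes $O(\log d)$ steps. We do not prove failure for all time.

### 1.2 Further related work

**Data reuse.** Repeating a batch can lower the effective information exponent [8, 11]. For a truncated quadratic activation, full-batch GD needs only $O(d)$ samples, which beats one-pass SGD by a logarithm [10]. For twice differentiable activations, Montanari and Wang [14] show that hard directions are not learned in $O(1)$ steps. They also locate a ratio $n/d$ above which the empirical Hessian has an informative negative direction. Separations in favor of SGD are known for worst-case constructions in stochastic convex optimization [2].

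**Random initialization and nonsmooth losses.** For smooth phase retrieval, randomly initialized GD follows the population dynamics with $d\,\mathrm{polylog}\,d$ samples [7]. Wang, Díaz and Jiang [19] show that benign population landscapes need not transfer to nonsmooth empirical risks. Our result concerns the trajectory that GD actually takes.

**Techniques.** We use Gaussian conditioning [5] in a non-asymptotic form similar in spirit to [12]. Tracking the overlap of the explored subspace with a hidden direction comes from lower bounds for first-order methods [6, 17]. The idea that descent depletes the supply of nearly unstable elements is familiar from the physics of glasses [15]. Our addition is to charge the growth of the overlap to changes of the activation pattern rather than to iterations, and to bound the number of these changes.

## 2 Preliminary

**Notation.** We write $\phi(h)=\max\{h,0\}$, $\ell=\log d$ and $\rho=d/n$. The symbol $\circ$ is the entrywise product, $P_V$ is the orthogonal projection onto $V$, and $X_S$ consists of the rows of $X$ indexed by $S$. Constants $c,C$ depend only on the fixed parameters of the problem. "With high probability" means with probability tending to one as $d\to\infty$.

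### 2.1 Problem setup

Let $\bar v,v_\Delta$ be orthonormal. For $x\sim\mathcal N(0,I_d)$, put $u=\langle\bar v,x\rangle$, $z=\langle v_\Delta,x\rangle$ and $y=f(u,|z|)$. Define

$$\psi_*=\frac{\mathbb E f(0,|z|)}{\sqrt{2\pi}},\qquad \kappa_*=\mathbb E\bigl[\partial_uf\,\mathbf 1\{u>0\}\bigr],\qquad \nu_*=\frac{\mathbb E[(z^2-1)f(0,|z|)]}{\sqrt{2\pi}}.$$

**Assumption 2.1.** The link $f$ does not depend on $d$. It is Lipschitz, nondecreasing in $u$, and bounded below by some $b>0$. Moreover, $0<\kappa_*<\nu_*$.

For (1), take $\bar v\propto v_1+v_2$ and $v_\Delta\propto v_1-v_2$. Then $\pi\kappa_*=(\pi-\alpha/2)\cos(\alpha/2)$ and $\pi\nu_*=\sin(\alpha/2)$, so the assumption holds exactly when $\alpha_\star<\alpha<\pi$.

Given $n$ independent samples and $\chi\in\{0,1\}$, let

$$\hat L(w)=\frac{\chi}{2n}\sum_i\phi(\langle w,x_i\rangle)^2+\frac{1-\chi}{4}\|w\|^2-\frac1n\sum_iy_i\phi(\langle w,x_i\rangle).$$

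For $\chi=1$ this is the squared loss, up to an additive constant. For $\chi=0$ it is the correlation loss with weight decay. Both have expectation $L(w)=\|w\|^2/4-\mathbb E[y\phi(\langle w,x\rangle)]$.

Fix $\eta\in(0,1]$ and $R_0>0$. Full-batch GD starts from $w^0$ uniform on the sphere of radius $R_0$ and iterates $w^{t+1}=w^t-\eta\nabla\hat L(w^t)$, with $\phi'(0)=0$. With data matrix $X$, this reads

$$w^{t+1}=\Bigl(1-\frac{\eta(1-\chi)}2\Bigr)w^t-\frac\eta nX^\top q^t,\qquad q^t=D^t\circ(\chi h^t-y),\tag{2}$$

where $h^t=Xw^t$ and $D^t=\mathbf 1\{h^t>0\}$. We call the entries of $D^t$ *gates*, and we let $N_t=\|D^{t+1}-D^t\|_1$ count the *flips* at step $t$.

We write $w=(p,a,w^\perp)$, where $p=\langle w,\bar v\rangle$ and $a=\langle w,v_\Delta\rangle$. Thus $a_t$ is the hard coordinate of $w^t$. The letters $u,z,y$ also denote the vectors of sample values.

### 2.2 The critical exponent

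Set $R_*=2(\psi_*+\kappa_*)$ and $w_*=R_*\bar v$, and define

$$\lambda=1-\frac{\eta\kappa_*}{R_*},\qquad\mu=1+\frac{\eta(\nu_*-\kappa_*)}{R_*},\qquad \beta_*=\frac{\log(1/\lambda)}{2\log(\mu/\lambda)}\in\Bigl(0,\frac12\Bigr).$$

The following heuristic explains $\beta_*$. On the way to $w_*$, step $t$ has length about $\lambda^t$ and flips about $n\lambda^t$ gates. Each flip changes the gradient by a vector of length about $\sqrt d/n$, for a total of $\sqrt{\rho\lambda^t}$. The population description breaks down when this total matches the step, that is, when $\lambda^t\approx\rho$. At that time $|a_t|\approx\mu^t/\sqrt d$, which exceeds $\rho$ exactly when $n\gg d^{1+\beta_*}$.

## 3 Landscape analysis

### 3.1 Warm-up: the population loss

Let $\Phi(w)=w-\eta\nabla L(w)$, and let $\Pi$ be the projection onto $v_\Delta^\perp$.

**Lemma 3.1 (The saddle).**

(a) The point $w_*$ is stationary and minimizes $L$ on $v_\Delta^\perp$. The Jacobian of $\Phi$ there is $\operatorname{diag}(1-\eta/2,\mu,\lambda I)$, and $1-\eta/2<\lambda<1<\mu$.

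(b) We have $\Phi(w)=(\lambda(w)p+\eta\kappa(w),\ \mu(w)a,\ \lambda(w)w^\perp)$, where $\lambda(w),\mu(w)\ge1/2$, $\lambda(w_*)=\lambda$ and $\mu(w_*)=\mu$. The three coefficients and the Jacobian are Lipschitz on each set $\{\|\Pi w\|\ge c,\ \|w\|\le C\}$, uniformly in $d$.

(c) There are $\delta_0>0$ and $\lambda_1<1$ with the following property. Let $\delta,\epsilon\le\delta_0$, $\|w^0\|=R_0$ and $|p_0|,|a_0|\le\epsilon$. Suppose $\|w^{s+1}-\Phi(w^s)\|\le\epsilon$ and $|a_s|\le\delta$ for $s\le t$. Then for $s\le t+1$,
$$\|\Pi w^s\|\asymp1,\qquad\kappa(w^s)\ge\kappa_*/3,\qquad\|\Pi w^s-w_*\|\le C(\lambda_1^s+\delta^2+\epsilon).$$

Fresh samples are enough to follow $\Phi$ out of this saddle.

**Proposition 3.2 (One-pass SGD escapes).** There are $c,C>0$ such that the following holds for $n\ge d\log^3d$. Split the data into $\lceil C\log d\rceil$ batches of equal size, discarding any remainder. Starting from $w^0$, take one gradient step of size $\eta$ on each batch. With high probability, the last iterate satisfies $|a|\ge c$ and $L(w)\le L(w_*)-c$.

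Both statements are proved in Appendix A.

### 3.2 Landscape of the empirical loss

From now on, $n=\lfloor d^{1+\beta}\rfloor$ with a fixed $\beta\in(0,1/2)$. Write $D(w)=\mathbf 1\{Xw>0\}$. Near an approximately stationary point, the contributions of flipped samples to the gradient cannot cancel, even when there are more than $d$ of them.

**Theorem 3.3 (Flips do not cancel).** For every $K\ge1$ there is $\epsilon>0$ such that the following holds with high probability. Whenever $\|w-w_*\|\le K\sqrt\rho$, $\|\nabla\hat L(w)\|\le K\rho$ and $\|w'-w\|\le K\rho$, the vector $\zeta=y\circ(D(w)-D(w'))$ satisfies
$$\|X^\top\zeta\|\ge\epsilon\sqrt d\,\|\zeta\|.$$

Appendix B proves this by a first-moment count of approximately stationary points.

## 4 Training dynamics

Let $T=\lfloor d^{\min\{\beta,1-2\beta\}/10}\rfloor$.

**Theorem 4.1 (Sharp threshold for full-batch GD).** Under Assumption 2.1, fix $\chi\in\{0,1\}$, $\eta\in(0,1]$, $R_0>0$ and $\beta\in(0,1/2)$. With high probability, GD on $n=\lfloor d^{1+\beta}\rfloor$ samples behaves as follows.

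1. **Freezing.** If $\beta<\beta_*$, then for all $t\le T$,
$$|a_t|\le\rho,\qquad\|w^t-w_*\|\le C(\lambda^t+\sqrt\rho),\qquad L(w^t)\ge L(w_*)-C\rho .$$
2. **Escape.** If $\beta>\beta_*$, then for all $t\ge C\log d$,
$$|a_t|\ge c,\qquad L(w^t)\le L(w_*)-c .$$

**Remark 4.2 (Wide networks).** Under the correlation loss with weight decay, the neurons of $\sum_j\phi(\langle w_j,x\rangle)$ evolve separately according to (2) with $\chi=0$. By Markov's inequality, Proposition 3.2 and Theorem 4.1 then hold for all but a vanishing fraction of the neurons, at every width.

Let $T_1$ be the last time with $\lambda^{t}\ge\rho\ell^{12}$, and let $T_2$ be the first time with $\lambda^t\le\rho$. Then $T_2=O(\ell)$ and $T_2-T_1=O(\log\ell)$. With high probability, $|p_0|\le\ell/\sqrt d$ and $1/(\ell\sqrt d)\le|a_0|\le\ell/\sqrt d$. We condition on such an initialization, so that

$$\mu^{T_1}|a_0|/\rho=d^{(\beta/\beta_*-1)/2+o(1)}.\tag{3}$$

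Fix $K\ge1$. A time $t<T$ is *unescaped* if $|a_s|\le K\rho$ for all $s\le t$.

### 4.1 Phase 1: approach to the saddle

Until time $T_1$, the hard coordinate grows at the population rate, although it is far smaller than the sampling error $\sqrt\rho$ of the gradient.

**Proposition 4.3.** With high probability, the following hold for every unescaped $t$.

(a) For $s\le s'\le t+1$, we have $\|w^s-w_*\|\le C(\lambda^s+\sqrt\rho)$ and $\|w^s-w^{s'}\|\le C(\lambda^s+\rho)$.

(b) For $s\le\min\{t+1,T_1\}$, we have $|a_s|\asymp\mu^s|a_0|$.

Appendix D contains the proof and derives part 2 of Theorem 4.1 from it.

### 4.2 Phase 2: freezing of the gates

After time $T_2$, the loss can fall by only $O(\rho^2)$ before an escape. By Theorem 3.3, each flip consumes at least a constant times $d/n^2$ of this amount.

**Proposition 4.4.** With high probability, for every unescaped $t\ge T_2$,
$$\sum_{s=T_2}^t\|\nabla\hat L(w^s)\|^2\le C\rho^2,\qquad\sum_{s=T_2}^{t-1}N_s\le Cd .$$

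This is also proved in Appendix D. It does not yet imply freezing, because $Cd$ well-chosen flips could move $a_t$ by a large multiple of $\rho$. We must show that the flips are almost uncorrelated with the signs of the $z_i$.

To do so, we divide Phase 2 into $O((\log\ell)^4)$ rounds with $o(d)$ flips each. Appendix E shows that one round, however many iterations it contains, multiplies our bound on the overlap of the explored subspace with $v_\Delta$ by at most $\ell^C$. The total factor is $d^{o(1)}$, which cannot make up the polynomial deficit in (3).

## 5 Conclusion

For a ReLU neuron, the escape predicted by the population Hessian requires a continuing supply of samples that cross the kink. Fresh batches provide this supply, while a fixed data set exhausts it after a logarithmic time. The resulting race gives a sample exponent that varies continuously with the target and the step size. Natural next questions are $(i)$ whether the freezing lasts forever, and $(ii)$ whether it persists for labels of both signs and for interacting neurons, where some kinks are convex.

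## Appendix A. Technical lemmas

### A.1 Standard estimates

Concentration and a union bound over nets give, with high probability,

$$\|X\|^2\le\tfrac32n,\qquad\|X_S\|^2\le C(d+|S|\ell)\ \text{ for all }S,\qquad\|y\|\le C\sqrt n,\qquad\|y\|_\infty\le C\ell,\tag{4}$$

$$\sigma_{\min}([X,y]_I)\ge c\sqrt n\quad\text{whenever }|I\,\triangle\,\{i:u_i>0\}|\le n/\ell^3,\tag{5}$$

$$|\hat L(w)-L(w)|\le o(1)(\|w\|+\|w\|^2)\quad\text{for all }w.\tag{6}$$

For (5), note that $y\ge b$ is not linear on $\{u>0\}$, so the second-moment matrix of $(x,y)\mathbf 1\{u>0\}$ is at least $cI$. By (4), deleting $n/\ell^3$ rows changes the Gram matrix by $o(n)$.

Since $y_i>0$, the loss $\hat L$ is a concave function plus a function with $\frac32$-Lipschitz gradient. Hence

$$\hat L(w')\le\hat L(w)+\langle\nabla\hat L(w),w'-w\rangle+\tfrac34\|w'-w\|^2,\qquad\hat L(w^{t+1})\le\hat L(w^t)-\tfrac\eta4\|\nabla\hat L(w^t)\|^2.\tag{7}$$

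The first inequality also holds for $L$. We use three published results.

- **(F1)** A class of sets with $k$ real parameters, whose membership test takes $k'$ arithmetic operations and comparisons, has VC dimension $O(kk')$. See [9] and [3, Theorem 8.4].
- **(F2)** Suppose the subgraphs of a function class have VC dimension $V$, and the class has envelope $F$. Then the expected supremum of the difference between empirical and true means is at most $C\|F\|_{L^2}\sqrt{V/n}$. See [18, Theorems 2.6.7 and 2.14.1].
- **(F3)** Let $G$ be an $n\times k$ standard Gaussian matrix, $M$ a fixed $n\times n$ matrix, and $k\le x\le n$. With probability at least $1-e^{-2x}$, we have $\|G^\top MG-\operatorname{tr}(M)I\|\le C\|M\|\sqrt{nx}$. This is the Hanson–Wright inequality [16] combined with a net.

### A.2 Proof of Lemma 3.1

Let $F(w)=\mathbb E[y\phi(\langle w,x\rangle)]$ and $\psi(w)=\mathbb E[y\mid\langle w,x\rangle=0]/\sqrt{2\pi}$. Differentiation and Gaussian integration by parts give

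$$\nabla F(w)=\psi(w)\frac w{\|w\|}+\mathbb E[\mathbf 1\{\langle w,x\rangle>0\}\nabla_xy],\qquad\nabla^2F(w)=\frac{\mathbb E[yxx^\top\mid\langle w,x\rangle=0]}{\sqrt{2\pi}\,\|w\|}.$$

Two hyperplanes at angle $\epsilon$ differ by a rotation within $\epsilon$ of the identity, and $y$ is a Lipschitz function of two coordinates. Hence $\psi$ and $\nabla^2F$ are Lipschitz away from zero, uniformly in $d$.

Put $\lambda(w)=1-\eta/2+\eta\psi(w)/\|w\|$ and $\kappa(w)=\mathbb E[\partial_uf\,\mathbf 1\{\langle w,x\rangle>0\}]$. The map $\Phi$ commutes with the reflection $a\mapsto-a$. Its second coordinate $\Phi_a$ is therefore $\mu(w)a$, where $\mu(w)$ is the average of $\partial_a\Phi_a\ge1-\eta/2$ over the segment from $\Pi w$ to $w$. Evaluating these formulas at $w_*$ gives stationarity and the Jacobian, and completes (b).

On the unit sphere of $v_\Delta^\perp$, the spherical gradient of $F$ is the tangential part of $\kappa(w)\bar v$, and $\kappa\ge0$. So $F$ is largest at $\bar v$, which completes (a).

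For (c), consider first the exact orbit from a point with $p=a=0$ and norm $R_0$. It lies in a plane and does not depend on $d$. When $a=0$ and $p\ge0$, we have $\kappa(w)\ge\kappa_*/2$, since the gate is open with conditional probability at least $1/2$ when $u>0$. The orbit is bounded, and each step adds a positive multiple of $\bar v$, so its angle to $\bar v$ decreases geometrically. The first coordinate then converges to $R_*$.

After $O(1)$ steps, this orbit lies in a ball of $v_\Delta^\perp$ around $w_*$ on which $\Phi$ is a contraction. By reflection symmetry, the perturbed sequence satisfies $\Pi w^{s+1}=\Phi(\Pi w^s)+O(\delta^2+\epsilon)$. Continuity over the first $O(1)$ steps and contraction afterwards give (c). ∎

We record a consequence. Fix a small $\delta$, and suppose in (c) that $\epsilon\to0$ and that the first time $t$ with $|a_t|>\delta$ tends to infinity. Then $|a_t|\le C\delta$, and Taylor's formula gives

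$$L(w^t)\le L(w_*)-c\delta^2+C\delta^3+o(1)\le L(w_*)-c\delta^2/2.\tag{8}$$

The sublevel sets of $L$ are bounded, and $L$ is Lipschitz on them. By (a), a constant loss gap below $L(w_*)$ therefore forces $|a|\ge c$.

### A.3 Proof of Proposition 3.2

Write the iteration as $w^{t+1}=\Phi(w^t)+\xi_t$, stopped on leaving a large fixed ball. Each batch has at least $cd\ell^2$ fresh samples. Therefore $\mathbb E\sum_t\|\xi_t\|^2\le C/\ell$ and $\mathbb E\sum_t\langle\xi_t,v_\Delta\rangle^2\le C/(d\ell)$.

With high probability, $\sum_t\|\xi_t\|^2=o(1)$ and $\max_t|\langle\xi_t,v_\Delta\rangle|=o(|a_0|)$. The ball is never left, since $\|\Phi(w)\|\le(1-\eta/2)\|w\|+C$.

By Lemma 3.1, $\mu(w^t)\ge1/2$ during the first $O(1)$ steps. Afterwards $\mu(w^t)\ge(1+\mu)/2$ as long as $|a_t|\le\delta$. So $|a_t|$ first exceeds $\delta$ after $\Theta(\ell)$ steps, and (8) applies. The first inequality in (7) gives $L(w^{t+1})\le L(w^t)+C\|\xi_t\|^2$, so the remaining steps raise the loss by $o(1)$. ∎

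## Appendix B. Proof of Theorem 3.3

Take a $\rho$-net of the ball $\|w-w_*\|\le K\sqrt\rho$ with at most $(3K/\sqrt\rho)^d$ points, and fix a net point $w^\circ$. Let $J$ be a three-dimensional space containing $\bar v,v_\Delta,w^\circ$. Condition on the projections $\bar x_i=P_Jx_i$. The restriction $X^\circ$ of $X$ to $J^\perp$ is then standard Gaussian.

For fixed distinct $D,D'\in\{0,1\}^n$, let $S$ be the set on which at least one of them differs from $D(w^\circ)$. Define

$$q=\chi\phi(Xw^\circ)-y\circ D,\qquad\zeta=y\circ(D-D'),\qquad s_i=\bigl(|\langle w^\circ,x_i\rangle|/\rho-(K+1)\|\bar x_i\|\bigr)_+ .$$

These objects are determined by the $\bar x_i$.

**What a violation implies.** Suppose that (4) holds and that $w,w'$ violate the theorem with $\epsilon\le1$, where $\|w-w^\circ\|\le\rho$, $D=D(w)$ and $D'=D(w')$. A constant fraction of the samples have $b/4\le R_*u_i\le b/2$. By (4), all but $O(\rho n)$ of them have $D_i=D_i'=1$ and $|q_i|\ge b/4$. Hence

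$$\|q\|\le C\sqrt n,\qquad\operatorname{dist}(q,\mathbb R\zeta)\ge c\sqrt n.\tag{9}$$

Moreover,

$$\|X^{\circ\top}\zeta\|\le\epsilon\sqrt d\,\|\zeta\|,\qquad\|X^{\circ\top}q\|\le Cd,\qquad\sum_{i\in S}s_i^2\le C\|X^\circ_S\|^2.\tag{10}$$

The second bound is approximate stationarity. The third holds because, for $i\in S$, the number $|\langle w^\circ,x_i\rangle|$ is at most $|\langle w-w^\circ,x_i\rangle|$ or $|\langle w'-w^\circ,x_i\rangle|$.

**The probability of (10).** Fix a pair satisfying (9), and let $P$ project onto $\operatorname{span}\{q,\zeta\}$. The first two conditions in (10) depend only on $PX^\circ$. Bounding the Gaussian density by its maximum, they have probability at most $(C\epsilon)^{d-3}(C\sqrt\rho)^{d-3}$.

Together with (9), they imply $\|PX^\circ\|\le C\sqrt d$. The third condition then gives
$$\|((I-P)X^\circ)_S\|^2\ge c\sum_{i\in S}s_i^2-Cd .$$
This matrix is independent of $PX^\circ$ and has the law of a contraction of an $|S|\times(d-3)$ Gaussian matrix. The last event therefore has probability at most $\exp(C(d+|S|)-c\sum_Ss_i^2)$.

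**Summation.** The sum over all pairs $(D,D')$ is at most
$$(C\epsilon)^{d-3}(C\sqrt\rho)^{d-3}e^{Cd}\prod_i\bigl(1+Ce^{-cs_i^2}\bigr).$$
Integrating first over $\langle w^\circ,x_i\rangle$ gives $\mathbb Ee^{-cs_i^2}\le C\rho$. The product thus has expectation at most $e^{Cd}$. After summing over the net, the probability of a violation is at most $\rho^{-3/2}C^d\epsilon^{d-3}+o(1)$, which tends to zero for small $\epsilon$. ∎

## Appendix C. A Gaussian representation of the trajectory

### C.1 Revealing the data

Write $X=[u,z,Z]$. We reveal $u,z$ at once and $Z$ one direction at a time. Put $k_0=w^{0,\perp}/\|w^{0,\perp}\|$ and $\gamma_0=Zk_0$. Let $\mathcal K_t=\operatorname{span}\{k_0,\dots,k_t\}$ and $\mathcal Q_t=\operatorname{span}\{q^0,\dots,q^t\}$.

At time $t$, we know $Z$ on $\mathcal K_t$ and $Z^\top$ on $\mathcal Q_{t-1}$, and $w^{t,\perp}\in\mathcal K_t$. So $q^t$ is known. Let $\hat q_t$ be its normalized component orthogonal to $\mathcal Q_{t-1}$.

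Given the past, the component of $Z^\top\hat q_t$ orthogonal to $\mathcal K_t$ is standard Gaussian in $\mathcal K_t^\perp$. Write it as $\sigma_tk_{t+1}$ with $\|k_{t+1}\|=1$. Then

$$Zk_{t+1}=\sigma_t\hat q_t+(I-P_{\mathcal Q_t})\gamma_{t+1},\tag{11}$$

where $\gamma_{t+1}\sim\mathcal N(0,I_n)$ is independent of the past. If $q^t\in\mathcal Q_{t-1}$, we take $\hat q_t=0$, $\sigma_t=\sqrt d$, and an independent uniform unit vector $k_{t+1}\perp\mathcal K_t$.

Define linear maps on $\mathcal K_T$ by $\Gamma k_j=\gamma_j$, $Uk_0=0$ and $Uk_{j+1}=\hat q_j$. With high probability, $|\sigma_j-\sqrt d|\le\ell$ and $\|P_{\mathcal Q_j}\gamma_{j+1}\|\le\sqrt T\ell$ for all $j<T$. Hence

$$Z|_{\mathcal K_T}=\Gamma+\sqrt d\,U+E,\qquad\|E\|\le2T\ell.\tag{12}$$

Both $U$ and $E$ map $\mathcal K_t$ into $\mathcal Q_{t-1}$. For $q\in\mathcal Q_{T-1}$, we have $Z^\top q=(\Gamma+\sqrt dU+E)^\top q$ and $UU^\top q=q$.

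**The slope.** Define numbers $m_j$ and vectors $m_{\le t}=\sum_{j\le t}m_jk_j$ recursively by
$$m_0=a_0/\|w^{0,\perp}\|,\qquad\langle z,\hat q_t\rangle=\langle m_{\le t+1},Z^\top\hat q_t\rangle,$$
with $m_{t+1}=0$ if $\hat q_t=0$. By (2),

$$P_{\mathcal Q_t}(z-Zm_{\le t+1})=0,\qquad a_s=\langle m_{\le t},w^{s,\perp}\rangle\quad(s\le t).\tag{13}$$

Thus $m$ measures how far the explored subspace is tilted toward $v_\Delta$.

### C.2 Rounds and budgets

We group the indices $j$ into consecutive rounds. Index $j\le T_2+1$ opens round $j$. If the first index of round $r$ is $t_r+1$, we say that the round opens at time $t_r$.

For $t>T_2$, index $t+1$ stays in the current round $r$ if
$$\sum_{t_r\le s<t}N_s\le N_*:=d/(\log\ell)^4,$$
and otherwise it opens round $r+1$.

Let $R=T_2+\lceil(\log\ell)^5\rceil$. Round $r\le R$ has the budget
$$A_r=\frac{\mu^r|a_0|}{\rho\ell^5}\quad(r\le T_1),\qquad A_r=\ell^{C_*}A_{r-1}\quad(r>T_1),$$
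where $C_*$ is chosen in Appendix E. Index $j$ is *covered* if all earlier indices are covered, its round $r$ is at most $R$, and the sum of $m_{j'}^2$ over the indices $j'\le j$ of that round is at most $A_r^2$.

We now specify how the $\gamma_j$ are generated. Let $H_0,\dots,H_R,H_\infty$ be independent $n\times(T+2)$ standard Gaussian matrices, and let $g_r$ be the first column of $H_r$.

For a covered index $j$ in round $r$, choose a unit vector $\mathbf e_j$ with first coordinate $m_j/A_r$, orthogonal to those already chosen in the round. The budget inequality is exactly what makes this possible. Set $\gamma_j=H_r\mathbf e_j$. For an uncovered index, use a new column of $H_\infty$. In both cases $\gamma_j$ is standard Gaussian and independent of the past, so the law of GD is unchanged.

The point of this choice is that, for covered $j$,

$$\gamma_j+m_jz=H_r'\mathbf e_j,\tag{14}$$

where $H_r'$ is $H_r$ with its first column replaced by $g_r+A_rz$. Define
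$$\bar A_r=\Bigl(\sum_{s\le r}A_s^2\Bigr)^{1/2}\asymp A_r,\qquad\bar g_r=\bar A_r^{-1}\sum_{s\le r}A_sg_s,\qquad\omega_r=\bar A_r\bar g_r+\bar A_r^2z .$$
Given $\mathcal O_r=(u,|z|,H_0',\dots,H_r')$, the signs of the $z_i$ are independent. By Bayes' rule, entrywise,
$$\hat z_r:=\mathbb E[z\mid\mathcal O_r]=|z|\tanh(|z|\omega_r).$$

Let $\mathsf X=[u,z,H_0,\dots,H_R,H_\infty]$. Its rows $\mathsf x_i$ are independent standard Gaussian vectors of dimension $O(T\ell)$. Sending $k_j$ to $\mathbf e_j$, or to its column of $H_\infty$, embeds $\mathbb R^2\oplus\mathcal K_T$ isometrically in this space. We use this identification throughout.

Put $\tilde h^t=\mathsf Xw^t=p_tu+a_tz+\Gamma w^{t,\perp}$, and define $\tilde D^t,\tilde q^t$ from $\tilde h^t$ as in (2). With high probability, $\|\mathsf X\|^2\le2n$ and all entries of $u,z,\gamma_j,\bar g_r$ are at most $\ell$ in absolute value. In particular, $\|\tilde h^t\|_\infty\le\ell^2$ whenever $t\le T_2$ and $\|w^t\|\le C$.

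### C.3 Two uniform estimates

Call a family of functions *simple* if one program computes all its members from $\mathsf x$, finitely many fixed functions of $\mathsf x$, and at most $T^2\ell^2$ real parameters, using at most $T^2\ell^2$ operations. By (F1), its subgraphs have VC dimension $O(T^4\ell^4)$.

If a simple family has an envelope of $L^2$ norm at most $T\ell^2$, then (F2) and Markov's inequality give, with probability $1-d^{-c}$,

$$\sup_F\Bigl|\frac1n\sum_iF(\mathsf x_i)-\mathbb EF\Bigr|\le\epsilon_n:=\frac{T^4}{\sqrt n}\le Cd^{-1/2-\beta/10}.\tag{15}$$

We apply (15) to $O(\ell)$ families. Because it is uniform, the parameters may depend on the data. Note that $\epsilon_n$ is polynomially smaller than both $\rho$ and $|a_0|$.

A *gauge* is a function $B(\mathsf x)=1+\sum_{j\le3T}|\langle\theta_j,\mathsf x\rangle|$ with $\sum_j\|\theta_j\|\le1$. Write $B_i=B(\mathsf x_i)$. For all gauges, all unit vectors $w$ and all $\delta>0$,

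$$\sum_iB_i^2\,\mathbf 1\{|\langle w,\mathsf x_i\rangle|\le\delta B_i\}\le Cn(\delta+\epsilon_n).\tag{16}$$

Indeed, $B\le|\langle w,\mathsf x\rangle|+B'$, where $B'$ is independent of $\langle w,\mathsf x\rangle$ and has bounded moments. So each summand has expectation $O(\delta)$, and (15) applies. In particular, for $\|w\|,\|w'\|\asymp1$,

$$\sum_i(1+y_i^2)\,\bigl|\mathbf 1\{\langle w,\mathsf x_i\rangle>0\}-\mathbf 1\{\langle w',\mathsf x_i\rangle>0\}\bigr|\le C(n\|w-w'\|+d).\tag{17}$$

All lemmas below hold with high probability, simultaneously for all the times and rounds to which they apply.

**Lemma C.1 (Hidden signs).** Suppose that index $t$ is covered and belongs to a round at most $r$. Then $|\langle q,z-\hat z_r\rangle|\le T^3\|q\|$ for every $q\in\mathcal Q_t+\mathbb R\tilde q^t$.

*Proof.* By (12)–(14), each $h^s$ with $s\le t$ is a linear combination of $u$, the columns of $H_0',\dots,H_r'$, and $q^0,\dots,q^{s-1}$. The same is true of $\tilde h^t$. Treat all the coefficients as free parameters. Then the entries of $q$ are the values of a member of a fixed simple family at the rows of $\mathcal O_r$.

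Condition on $\mathcal O_r$. Apply Sauer's lemma to the $n$ rows and a grid of thresholds with spacing $1/n$. It shows that the unit vectors in this family have a net of size $\exp(CT^4\ell^5)$ at accuracy $1/n$ in the maximum norm. The entries of $z-\hat z_r$ are independent, centered and bounded by $2\ell$. Hoeffding's inequality and a union bound give the bound $CT^2\ell^4\le T^3$. ∎

### C.4 The reduced recursion

**Lemma C.2.** For a small constant $\delta_0$, suppose that $t<T$ and $|a_s|\le\delta_0$ for $s\le t$. Then for $s\le t$,

$$w^{s+1}=\Phi(w^s)-\frac{\eta\sqrt d}nU^\top q^s+e_s,\qquad\|e_s\|\le C_0\rho,\tag{18}$$

$$\|D^s-\tilde D^s\|_1+\|q^s-\tilde q^s\|_1+\|q^s-\tilde q^s\|^2\le Cd.\tag{19}$$

Moreover, $|h_i^s-\tilde h_i^s|\le C\rho B_i+|o_i|$ for a vector with $\|o\|\le C\rho\sqrt d$ and a gauge $B$ built from $u,z,\tilde h^0,\dots,\tilde h^s$. In particular, $\|h^s-\tilde h^s\|_1\le Cd$.

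*Proof.* **One step.** Suppose that $\|w^s\|\asymp1$ and

$$|h^s_i-\tilde h^s_i|\le C_1\rho B_i+|o_i|,\qquad\|o\|\le M\rho\sqrt d,\qquad1\le M\le C/\rho.\tag{20}$$

Given a unit vector $\theta$, we may average $B$ with a second gauge, at the cost of doubling $C_1$, so that $y+|\langle\theta,\mathsf x\rangle|\le CB$.

If $D_i^s\ne\tilde D_i^s$, then either $|\tilde h_i^s|\le2C_1M^{2/3}\rho B_i$ or $|o_i|\ge C_1M^{2/3}\rho B_i$. By (16) in the first case and the bound on $\|o\|$ in the second, the sum of $B_i^2$ over these $i$ is at most $CM^{2/3}d$.

We also have $\|h^s-\tilde h^s\|\le CM^{2/3}\rho\sqrt n$, and entrywise $|q^s-\tilde q^s|\le|h^s-\tilde h^s|+y\,|D^s-\tilde D^s|$. Therefore
$$\|\mathsf X^\top(q^s-\tilde q^s)\|+\|q^s-\tilde q^s\|_1\le CM^{2/3}d,\qquad\|q^s-\tilde q^s\|\le CM^{2/3}\sqrt d .$$
Insert (12) into (2), use $\|q^s\|\le C\sqrt n$, and apply (15) to $\mathsf X^\top\tilde q^s/n$. This gives the recursion in (18) with $\|e_s\|\le CM^{2/3}\rho$.

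**A first pass.** By (12), the bound (20) holds with $M=C/\rho$ whenever $\|w^s\|\le C$. So $w^{s+1}=\Phi(w^s)+O(\rho^{1/3})$, and Lemma 3.1(c) applies by induction. It shows that $\|w^s\|\asymp1$. It also shows that products of consecutive factors $\lambda(w^s)$ decay geometrically in their length, if $\delta_0$ is small.

**Bootstrap.** Let $O^s=\sqrt d\,Uw^{s,\perp}$. This differs from $h^s-\tilde h^s$ by a vector of norm $O(T\ell)=o(\rho\sqrt d)$. We have $O^0=0$ and
$$O^{s+1}=\lambda(w^s)O^s-\eta\rho\,\tilde q^s+\bigl[\sqrt d\,Ue_s^\perp-\eta\rho(q^s-\tilde q^s)\bigr].$$
Unroll this recursion. The terms involving $\tilde q$ are bounded entrywise by $C_1\rho$ times a gauge, with $C_1$ independent of $M$. If (20) holds with $M$ at all earlier times, the brackets contribute a vector of norm at most $CM^{2/3}\rho\sqrt d$. For a large constant $M$, the bound (20) therefore propagates to all $s\le t$. The one-step estimates finish the proof. ∎

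## Appendix D. Approach to the saddle

In Sections D.1–D.4, $t$ is an unescaped time.

### D.1 Proof of Proposition 4.3(a)

By (18), $|a_{t+1}|\le C\rho$ and $w^{s+1}=\Phi(w^s)+O(\sqrt\rho)$. Lemma 3.1(c) gives $\|w^s-w_*\|\le\epsilon_s:=C(\lambda_1^s+\sqrt\rho)$. The sum of the $\epsilon_s$ over $O(\ell)$ steps is bounded. Thus

$$\prod_{j<s}\lambda(w^j)\asymp\lambda^s,\qquad\prod_{j<s}\mu(w^j)\asymp\mu^s\qquad(s\le\min\{t+1,T_2\}).\tag{21}$$

The first claim follows by iterating
$$\|w^{s+1}-w_*\|\le(\lambda+C\epsilon_s)\|w^s-w_*\|+C\sqrt\rho .$$

Let $\Delta_s=\max_{s\le s'\le t+1}\|w^s-w^{s'}\|$. By (17) and (19), $\|q^s-q^{s'}\|^2\le C(n\Delta_s+d)$ for $s\le s'\le t$. Subtracting two instances of (18) gives
$$\Delta_{s+1}\le(\lambda+C\epsilon_s)\Delta_s+C\sqrt{\rho\Delta_s}+C\rho .$$
Hence $\sqrt{\Delta_{s+1}}\le\sqrt{(\lambda+C\epsilon_s)\Delta_s}+C\sqrt\rho$, and iteration gives $\Delta_s\le C(\lambda^s+\rho)$. ∎

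Two consequences will be used below. First, (17) and (19) give

$$\|D^s-D^{s'}\|_1\le C(n\lambda^s+d)\quad(s\le s'\le t),\qquad\|D^s-\mathbf 1\{u>0\}\|_1\le Cn\sqrt\rho\quad(T_1\le s\le t).\tag{22}$$

Second, let $\iota_s=\langle w^s,k_0\rangle$, and let $\vartheta_s$ be the polar angle of $(p_s,\iota_s)$. Since $Uk_0=0$, (18) gives
$$(p_{s+1},\iota_{s+1})=\lambda(w^s)(p_s,\iota_s)+(\eta\kappa(w^s),0)+O(\rho).$$
Here $\kappa(w^s)\ge\kappa_*/3$ and $\vartheta_0=\pi/2+o(1)$. So $|\vartheta_{s+1}|\le(1-c)|\vartheta_s|+C\rho$ and $\iota_s=\iota_0\prod_{j<s}\lambda(w^j)+O(\rho)$. By (21),

$$\vartheta_j\asymp\lambda^j,\qquad-C\rho\le\vartheta_s\le(1-c)\vartheta_j\qquad(j\le T_1,\ j<s\le t+1).\tag{23}$$

### D.2 Flips after time $T_2$

*Proof of Proposition 4.4.* For $T_2\le s\le t$, Proposition 4.3(a) gives $\|w^s-w^t\|\le C\rho$ and $\|\nabla\hat L(w^s)\|\le C\rho$. The first inequality in (7), applied at $w^t$, gives $\hat L(w^{T_2})-\hat L(w^t)\le C\rho^2$. The second inequality then bounds the sum of squared gradients.

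Theorem 3.3 applies to $w^s,w^{s+1}$. Since the smooth part of $\hat L$ has Lipschitz gradient,
$$\frac{\epsilon b\sqrt{dN_s}}n\le\frac1n\|X^\top(y\circ(D^s-D^{s+1}))\|\le C\bigl(\|\nabla\hat L(w^s)\|+\|\nabla\hat L(w^{s+1})\|\bigr).$$
Squaring and summing gives $\sum_sN_s\le Cd$. ∎

Almost all the samples that flip lie in a set known at time $T_2$, namely
$$W=\{i:\ |\tilde h_i^{T_2}|\le3\rho\ell^9,\ z_i^2\le100\log\ell\}.$$
By (16), $|W|\le Cd\ell^9$.

**Lemma D.1 (Localization).** At most $d/\ell^{10}$ samples outside $W$ flip during $[T_2,t]$.

*Proof.* Let $T_2\le s<s'\le t$. The gradient of the smooth part of $\hat L$ is strongly monotone between $w^s$ and $w^{s'}$. For $\chi=1$, this follows from (5) and (22) by keeping only the samples active at both times. Using (4) and Proposition 4.4 for the remaining part of the gradient, we obtain
$$c\|w^s-w^{s'}\|^2\le\|\nabla\hat L(w^s)\|^2+\|\nabla\hat L(w^{s'})\|^2+\frac{d\ell^3}{n^2}\sum_{s\le j<s'}N_j .$$

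Consider the increments $\Delta_I$ of $w$ over the dyadic subintervals $I$ of $[T_2,t]$. There are at most $\ell$ scales, so $\sum_I\|\Delta_I\|^2\le C\rho^2\ell^4$.

Let $S_I=\{i:|\langle x_i,\Delta_I\rangle|\ge\rho\ell^8\}$. By (4), $|S_I|\rho^2\ell^{16}\le C(d+|S_I|\ell)\|\Delta_I\|^2$. Since $\|\Delta_I\|\le C\rho$, the term with $|S_I|$ on the right can be absorbed. Summing gives $\sum_I|S_I|\le Cd/\ell^{12}$.

Each $w^s-w^{T_2}$ is a sum of at most $\ell$ dyadic increments. So a flipping sample outside all the $S_I$ has $|h_i^{T_2}|\le\rho\ell^9$. By the last statement of Lemma C.2, all but $Cd/\ell^{18}$ of these samples have $|\tilde h_i^{T_2}|\le3\rho\ell^9$. By (15), at most $d/\ell^{20}$ samples in this slab have $z_i^2>100\log\ell$. ∎

### D.3 Independence of the early residuals

**Lemma D.2.** If $q=\sum_{s\le t}c_sq^s$, then $|c_j|\le C\|q\|/\sqrt{n\lambda^j}$ for every $j\le\min\{t,T_1\}$.

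*Proof.* It suffices to treat the index $j$ in this range that maximizes $|c_j|\lambda^{j/2}$. Normalize so that $|c_j|=1$. Then $\sum_{s\le j}|c_s|\le C$. Put $t'=\min\{t,T_2\}$ and
$$G(\mathsf x)=\sum_{s\le j}c_s\mathbf 1\{\langle w^s,\mathsf x\rangle>0\}(\chi\langle w^s,\mathsf x\rangle-y),\qquad\Omega=\{\mathsf x:\langle w^s,\mathsf x\rangle\le0\text{ for }j<s\le t'\}.$$
We claim that $\mathbb E[G^2\mathbf 1_\Omega]\ge c\lambda^j$, with the $w^s$ and $c_s$ held fixed.

Let $e=-\sin\vartheta_j\,\bar v+\cos\vartheta_j\,k_0$, which is orthogonal to $w^j$. By (23), $\langle w^s,e\rangle\le-c\lambda^j$ for $s>j$, and $\langle w^s,e\rangle\ge c\lambda^s$ for $s<j$. Decompose $\mathsf x=\mathsf x_0+\xi e+\xi'w^j/\|w^j\|$ orthogonally.

By Proposition 4.3(a) and Markov's inequality, with probability at least $1/2$,
$$\sum_{j\le s<t'}|\langle w^{s+1}-w^s,\mathsf x_0\rangle|\le C\lambda^j .$$
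For such $\mathsf x_0$, and for $\xi\in[M,M+1]$ with $M$ a large constant, we have $\langle w^s,\mathsf x_0+\xi e\rangle\le-\lambda^j$ for $j<s\le t'$.

For $s<j$, the values of $\xi$ with $|\langle w^s,\mathsf x_0+\xi e\rangle|\le c_1\lambda^j$ have measure at most $Cc_1\lambda^{j-s}$. For small $c_1$, these measures sum to at most $1/2$.

Thus a set of pairs $(\mathsf x_0,\xi)$ of constant probability has the following property. For $|\xi'|\le c_2\lambda^j$, the point $\mathsf x$ lies in $\Omega$, and only gate $j$ depends on $\xi'$. On this interval, $G$ is $C$-Lipschitz apart from a jump of size at least $b$ at $\xi'=0$. For small $c_2$, this proves the claim.

Now discard the samples for which $D^s\ne\tilde D^s$ at some $s\le t'$, and those that flip during $[T_2,t]$. There are at most $Cd\ell$ of them. On the remaining samples in $\Omega$, all $q^s$ with $s>j$ vanish. Since $|G(\mathsf x_i)|\le C\ell^2$, (15) and (19) give
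$$\|q\|\ge c\sqrt{n\lambda^j}-C\sqrt d\,\ell^{5/2}.$$
The first term dominates because $n\lambda^j\ge d\ell^{12}$. ∎

### D.4 Proof of Proposition 4.3(b)

We prove the estimate by induction, together with the statement that **all indices up to $\min\{t+1,T_1\}$ are covered**. Index $0$ is covered because $|m_0|\le C|a_0|$. Suppose that both statements hold up to some $s\le t$ with $s<T_1$.

By (2) and (15),
$$a_{s+1}=\mu(w^s)a_s-\frac\eta n\langle z,q^s-\tilde q^s\rangle+O(\epsilon_n).$$
Entrywise, $|\hat z_s|\le\min\{|z|,z^2|\omega_s|\}\le CA_s\ell^3$. By Lemma C.1 and (19), the last two terms are therefore at most
$$C\rho A_s\ell^3+C\epsilon_n\le C\mu^s|a_0|/\ell^2 .$$
Using (21) and summing the relative errors over $O(\ell)$ steps gives
$$a_{s+1}=(1+o(1))\,a_0\prod_{j\le s}\mu(w^j).$$

It remains to cover index $s+1$. Let $m=m_{\le s+1}$. Pair the component of (18) in $\mathcal K_T$ with $m$, and use (13). For $j\le s$, this gives
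$$|\langle Um,q^j\rangle|\le\frac{Cn}{\sqrt d}\bigl(\mu^s|a_0|+\rho\|m\|\bigr).$$
Write $Um=\sum_{j\le s}c_jq^j$. Lemma D.2 gives $\sum_j|c_j|\le C\|Um\|/(\sqrt d\,\ell^6)$. Expanding $\|Um\|^2=\sum_jc_j\langle Um,q^j\rangle$, we obtain
$$\|Um\|\le C\ell^{-6}\bigl(\mu^s|a_0|/\rho+\|m\|\bigr).$$
Since $\|m\|\le|m_0|+\|Um\|$, it follows that $\|m\|\le C\mu^s|a_0|/(\rho\ell^6)\le A_{s+1}$. ∎

### D.5 Proof of Theorem 4.1, part 2

Take $K=1+4C_0/(\mu-1)$, with $C_0$ from (18). This constant $C_0$ does not depend on $K$. Since $\beta>\beta_*$, Proposition 4.3(b) and (3) show that $|a_t|$ exceeds $K\rho$ at some time $t\le T_1$. The first such time tends to infinity, because $\rho/|a_0|\ge d^c$.

From then on, as long as $|a_s|\le\delta$ for a small constant $\delta$, Lemma 3.1 gives $\mu(w^s)\ge(1+\mu)/2$. The middle term of (18) has no component along $v_\Delta$, so
$$|a_{s+1}|\ge\tfrac{1+\mu}2|a_s|-C_0\rho\ge\tfrac{3+\mu}4|a_s| .$$
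Thus $|a_s|$ exceeds $\delta$ within $O(\ell)$ steps, and (8) applies. By (7), $\hat L$ never increases. By (6), a constant loss gap persists at all later times, and this forces $|a_t|\ge c$. ∎

## Appendix E. Freezing below the threshold

Let $\beta<\beta_*$ and $K=1$. Since $R-T_1=O((\log\ell)^5)$, (3) gives $A_R\le d^{-c}$ for any fixed $C_*$. Write $\tau=z^2-1$, entrywise.

Throughout this appendix, $t\ge T_1$ is unescaped, index $t$ is covered, and $r$ is the round of index $t+1$. Then $r>T_1$. Each round completed after time $T_2$ uses more than $N_*$ flips, so Proposition 4.4 gives $r\le R$.

### E.1 The contribution of earlier rounds

**Lemma E.1.** Let $r'\ge T_1$, and let $\Psi=\Psi(z,\bar g_{r'})$ be a fixed function that changes sign when both arguments do, with $|\Psi|\le C(1+|z|+|\bar g_{r'}|)^7$. Suppose that, as a function of one row, $\Psi$ is uncorrelated with $u$ and with each column of $H_0',\dots,H_r'$. Then its vector of sample values satisfies
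$$\|P_{\mathcal Q_t}\Psi\|\le\sqrt d\,\ell^{C_1},$$
where $C_1$ does not depend on $C_*$.

*Proof.* Let $q=\sum_{s\le t}c_sq^s$ be a unit vector. Put $D=D^{T_1}$ and $\zeta^s=(D^s-D)\circ(\chi h^s-y)$. Then
$$q=\sum_{s<T_1}c_s\zeta^s+D\circ(\chi X\theta-\bar cy)+q',\qquad\theta=\sum_sc_sw^s,\qquad\bar c=\sum_sc_s .$$
Here $q'$ is supported on the set $S$ of samples that flip during $[T_1,t]$. By (22) and Proposition 4.4, $|S|\le Cd\ell^{12}$.

By (4) and (22), $\|\zeta^s\|\le C\ell\sqrt{n\lambda^s}$ for $s<T_1$. Lemma D.2 then bounds the norm of the first sum by $C\ell^2$. Restricting the decomposition to the complement of $S$ and using (5) and (22), we get
$$\chi\|\theta\|+|\bar c|\le C\ell^2/\sqrt n,\qquad\text{and hence}\qquad\|q'\|\le C\ell^2 .$$
We now pair each of the three terms with $\Psi$, using $\|\Psi\|_\infty\le C\ell^7$.

*The sparse term.* We have $|\langle q',\Psi\rangle|\le\|q'\|\sqrt{|S|}\,\|\Psi\|_\infty\le\sqrt d\,\ell^C$.

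*The early terms.* Replace $D^s,D,h^s$ in $\zeta^s$ by $\tilde D^s,\tilde D^{T_1},\tilde h^s$, and call the result $\tilde\zeta^s$. By Lemma C.2, this changes $\langle\zeta^s,\Psi\rangle$ by at most $d\ell^C$. By (15), passing to the expectation costs at most $d$.

To bound the expectation, reflect the two orthonormal coordinates $z$ and $\bar g_{r'}$ of $\mathsf x$. This preserves $y$ and negates $\Psi$. For $s\le T_1$, the components of $w^s$ along these coordinates are $a_s$ and $a_s/\bar A_{r'}$, by (13) and the choice of the $\mathbf e_j$. Both are $O(\rho\ell^5)$ by Proposition 4.3(b).

The reflection thus moves $w^s$ and $w^{T_1}$ by $O(\rho\ell^5)$. It changes their gates only on wedges of that angle, so $|\mathbb E[\tilde\zeta^s\Psi]|\le C\rho\ell^5$. Therefore $|\langle\zeta^s,\Psi\rangle|\le d\ell^C$. Lemma D.2 gives $\sum_{s<T_1}|c_s|\le1/\sqrt d$, so these terms contribute at most $\sqrt d\,\ell^C$.

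*The linear term.* By (12), $\|X\theta-\mathsf X\theta\|\le2\sqrt d\|\theta\|$. Together with (19), this shows that replacing $X\theta$ by $\mathsf X\theta$ and $D$ by $\tilde D=\tilde D^{T_1}$ costs $\sqrt d\,\ell^C$. Passing to expectations by (15) costs $CT^4\ell^2\le\sqrt d$.

The same reflection gives $|\mathbb E[\tilde Dy\Psi]|\le C\rho\ell^5$, and $n|\bar c|\rho\ell^5\le\sqrt d\,\ell^C$. Finally, $\langle\theta,\mathsf x\rangle\Psi$ is even under $\mathsf x\mapsto-\mathsf x$, so
$$\mathbb E[\tilde D\langle\theta,\mathsf x\rangle\Psi]=\tfrac12\mathbb E[\langle\theta,\mathsf x\rangle\Psi].$$
This vanishes, because by (13) and (14) the vector $\mathsf X\theta$ is a combination of $u$ and the columns of $H_0',\dots,H_r'$. ∎

### E.2 The contribution of the current round

**Lemma E.2.** We have $\|P_{\mathcal Q_t}(\tau\circ g_r)\|=o(\sqrt d)$.

*Proof.* Condition on the history up to the opening time $t_r$ and on $H_0,\dots,H_{r-1}$. The matrix $H=H_r$ is still standard Gaussian. If $t=t_r$, then $\mathcal Q_t$ is fixed and the projection has norm at most $\sqrt T\ell^3$. So assume $t>t_r$, which implies $t_r\ge T_2$.

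Let $D$ be the diagonal matrix of the gates $D^{t_r}$. Let $V_0$ be the span of $u,z,y,\mathcal Q_{t_r}$ and the columns of $H_0,\dots,H_{r-1}$, and put $V=V_0+DV_0$. Then $\dim V\le\sqrt d$. For a set $S$ of samples, let
$$\mathcal E_S=V+D\operatorname{col}(H)+\mathbb R^S .$$
This space is invariant under $D$.

Let $S_t$ be the set of samples that flip during $[t_r,t]$. For $t_r<s\le t$, we have $h^s\in V_0+\operatorname{col}(H)+\mathcal Q_{s-1}$, and $q^s=D(\chi h^s-y)$ outside $S_t$. By induction, $\mathcal Q_t\subset\mathcal E_{S_t}$.

**A bound for fixed $S$.** Fix $S$ with $|S|=o(n)$ and a vector $\tau'$ with $\|\tau'\|_\infty\le\Lambda$. Let $x$ satisfy $|S\cap\operatorname{supp}\tau'|+\sqrt d\le x\le d$. We claim that, with probability at least $1-3e^{-2x}$,

$$\|P_{\mathcal E_S}(\tau'\circ g_r)\|^2\le C\Lambda^2x+\frac Cn\Bigl(\sum_iD_{ii}\tau_i'\Bigr)^2.\tag{24}$$

Let $P$ project onto $(V+\mathbb R^S)^\perp$. It differs from the coordinate projection onto the complement of $S$ by a projection of rank at most $\sqrt d$. So $(I-P)\operatorname{diag}(\tau')$ has rank at most $x$, and $\|(I-P)(\tau'\circ g_r)\|^2\le C\Lambda^2x$ with probability at least $1-e^{-2x}$.

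The orthogonal complement of $V+\mathbb R^S$ in $\mathcal E_S$ is $\operatorname{col}(PDH)$. Since $\operatorname{tr}(DPD)\ge n/4$, (F3) gives $\sigma_{\min}(PDH)^2\ge n/8$. Applying (F3) to $DP\operatorname{diag}(\tau')$, whose trace is $\sum_iD_{ii}\tau_i'+O(\Lambda x)$, gives
$$\|H^\top DP(\tau'\circ g_r)\|\le\Bigl|\sum_iD_{ii}\tau_i'\Bigr|+C\Lambda\sqrt{nx}.$$
These three bounds prove (24).

**Two union bounds.** The set $W$ is fixed under our conditioning. We split $\tau=\tau\mathbf 1_W+\tau\mathbf 1_{W^c}$.

For every $w\ne0$, the symmetry $\mathsf x\mapsto-\mathsf x$ gives $\mathbb E[\mathbf 1\{\langle w,\mathsf x\rangle>0\}\tau]=0$. By (15), (19) and the bound on $|W|$, both parts of $\tau$ satisfy $|\sum_iD_{ii}\tau_i'|\le d\ell^C$. So the last term in (24) is at most $d\rho\ell^C=o(d)$.

By the definition of a round and Lemma D.1, $S_t$ has at most $N_*$ elements in $W$ and at most $d/\ell^{10}$ outside it. There are at most $\exp(CN_*\log\ell)$ such sets.

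For $\tau'=\tau\mathbf 1_W$, take a union bound over these sets, with $\Lambda=100\log\ell$ and $x=CN_*\log\ell$. Then $\Lambda^2x\le Cd/\log\ell$.

For $\tau'=\tau\mathbf 1_{W^c}$, enlarge $S_t$ to $S_t\cup W$. There are at most $\exp(Cd/\ell^9)$ possibilities. Take $\Lambda=\ell^2$ and $x=Cd/\ell^9$, so that $\Lambda^2x\le Cd/\ell^5$.

Both contributions are $o(d)$. The failure probabilities remain negligible after summing over the rounds. ∎

### E.3 Proof of Theorem 4.1, part 1

Take $C_*=C_1+1$, with $C_1$ from Lemma E.1. By Section D.4 and (3), induction gives $|a_s|=o(\rho)$ for $s\le T_1$, and index $T_1$ is covered. Suppose now that $t\ge T_1$ is unescaped and index $t$ is covered. We show that index $t+1$ is covered and that $|a_{t+1}|\le\rho$.

Substituting (11) into (13) gives

$$\sum_{j\le t}\sigma_jm_{j+1}\hat q_j=P_{\mathcal Q_t}(z-\Gamma m_{\le t})+\sum_{j<t}m_{j+1}P_{\mathcal Q_j}\gamma_{j+1}.\tag{25}$$

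The last sum has norm $O(T\ell A_r)$.

Within a round $s$, the sum of $m_j\mathbf e_j$ over the indices used so far is $A_s$ times the projection of the first basis vector onto their span. Hence $\bar A_r\bar g_r-\Gamma m_{\le t}$ involves only directions of $H_0,\dots,H_r$ that have not been used. Given the history, it is a centered Gaussian vector with covariance at most $\bar A_r^2I$. With high probability, its projection onto $\mathcal Q_t$ is $O(T\ell A_r)$. We may therefore replace $\Gamma m_{\le t}$ by $\bar A_r\bar g_r$ in (25).

Since $z-\bar A_r\bar g_r=(1+\bar A_r^2)z-\omega_r$, we can write

$$z-\bar A_r\bar g_r=(1+\bar A_r^2)(z-\hat z_r)+A_r\,\tau\circ g_r+\bar A_{r-1}\Psi_1+\bar A_r^2\Psi_2,\tag{26}$$

where
$$\Psi_1=\tau\circ\bar g_{r-1},\qquad\Psi_2=\bar A_r^{-2}\bigl[(1+\bar A_r^2)\hat z_r-\omega_r-\bar A_r\,\tau\circ\bar g_r\bigr].$$

Both functions satisfy the hypotheses of Lemma E.1. They are odd, and the growth bound for $\Psi_2$ follows from $|\tanh s-s|\le|s|^3$ and $\bar A_r\le1$. The functions $\tau\bar g_{r-1}$ and $\tau\bar g_r$ are uncorrelated with every linear function of $\mathsf x$. Finally, $(1+\bar A_r^2)\hat z_r-\omega_r$ equals $\mathbb E[z-\bar A_r\bar g_r\mid\mathcal O_r]$. The variable $z-\bar A_r\bar g_r$ is uncorrelated with $g_s+A_sz$ for $s\le r$, and it is independent of $u$ and of the other columns of the $H_s'$.

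Apply Lemma C.1 to the first term of (26), Lemma E.2 to the second, and Lemma E.1 to the last two. Since $\sigma_j\ge\sqrt d/2$, (25) gives
$$\Bigl(\sum_{j=1}^{t+1}m_j^2\Bigr)^{1/2}\le\frac{CT^3}{\sqrt d}+o(A_r)+C\ell^{C_1}(A_{r-1}+A_r^2)=o(A_r).$$
The last step uses $A_r\ge d^{\beta-1/2}/\ell^7$, $A_{r-1}=A_r/\ell^{C_1+1}$ and $A_r\le d^{-c}$. So index $t+1$ is covered.

By (13) and Proposition 4.3(a),
$$|a_{t+1}|\le|a_{T_1}|+\|m_{\le t+1}\|\,\|w^{t+1}-w^{T_1}\|\le o(\rho)+CA_R\,\rho\ell^{12}=o(\rho).$$
This closes the induction, so $|a_t|\le\rho$ for all $t\le T$. The bound on $\|w^t-w_*\|$ is Proposition 4.3(a). Finally, Lemma 3.1(a) gives $L(w^t)\ge L(\Pi w^t)-C\rho\ge L(w_*)-C\rho$. ∎
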